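# Training on Adversarial Data while Descending an Objective Takes Θ(√κ log d) Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein robust learning perturbs each datum by a few ascent steps, and updates the model using the gradient at the perturbed datum. With an inexact perturbation, this update need not be a gradient of the robust risk. This paper asks whether it can be the gradient of *any* objective, and at what cost. The setting is the favorable one, where the inner maximization is strongly concave with condition number $\kappa$, has a Lipschitz Hessian, and runs over $d$ variables. A constant fraction of the optimal adversarial gain is then attainable with $O(\sqrt\kappa)$ oracle calls. For $d$ polynomially larger than $\kappa$, we show that attaining this gain with an objective takes $\Theta(\sqrt\kappa\log d)$ expected calls. The upper bound combines accelerated ascent with a randomized rounding that makes the expected update an exact gradient. The lower bound covers all randomized adaptive attacks, and holds already for quadratic losses. Below the threshold, there is a one-parameter model on which training starts at the optimum and drives the regularized robust risk to infinity, for every step size and batch size.

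## I. Introduction

Models exposed to manipulated inputs are commonly trained on manipulated inputs [3], [4]. The practice rests on Danskin's theorem: if the attack returns the unique worst-case perturbation, the gradient at the perturbed datum is the gradient of the worst-case loss. Practical attacks stop early, however, particularly on the small devices used in federated learning.

Distributionally robust optimization offers a setting where early stopping appears harmless. A large enough Wasserstein penalty makes the inner problem strongly concave [2]. Sadeghi, Wang, Ma, and Giannakis [1] exploit this in three algorithms. One calls an $\epsilon$-accurate oracle. The other two, stochastic proximal gradient descent-ascent (SPGDA) and distributionally robust federated learning (DRFL), take a single ascent step from the clean datum. The available analyses treat the inexactness as a gradient error [1], [2], [5]. They leave open whether training minimizes a nearby objective. If it does, the errors cannot accumulate along the training path. Other known failures of adversarial training stem from multiple maximizers [6] or best-response dynamics [7], neither of which is present here.

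Individual learning rules are known to lack an objective, including contrastive divergence [8] and federated averaging [9]. Requiring one of an arbitrary approximate maximizer is closely related to truthfulness in mechanism design [10], where constructions [11] and lower bounds [12] are known for combinatorial problems. For continuous problems, an exact Gibbs sample provides an objective, as in Sinkhorn robust optimization [13]. Sampling a Gaussian takes $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ calls [14], and $d^{o(1)}$ calls were recently shown to suffice for sampling well-conditioned log-concave laws to constant accuracy [15]. These results do not settle our question, since an attack may choose its own output law, and an approximate sample need not yield an exact gradient.

This paper determines the oracle cost of having an objective. The contributions are:

- An attack making $O(\sqrt\kappa\log d)$ expected calls, whose expected update is exactly the gradient of an objective uniformly close to the robust risk;
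- A matching lower bound for every attack that secures a constant fraction of the optimal gain, whichever objective it aims for; and,
- Consequences for centralized and federated training, including a model on which any cheaper attack of this strength makes training diverge.

Section II formulates the problem. Sections III and IV give the upper and lower bounds, and Section V treats federated learning. Section VI concludes, and the Appendix contains the proofs.

*Notation.* The Euclidean and operator norms are both written $\|\cdot\|$, and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. A Haar matrix is a uniformly distributed orthogonal matrix, and $P_{\mathcal V}$ projects onto the subspace $\mathcal V$.

## II. Problem Statement

Let $z=(x,y)$ be a datum with feature $x\in\mathbb R^d$ and label $y$, and let $\zeta$ perturb the feature. With $\bar\theta:=(\theta,\gamma)$ and squared Euclidean transport cost, the robust surrogate of [1] is

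$$
F(\bar\theta):=\mathbb E_z\Big[\max_{\zeta}\psi(\bar\theta,\zeta;z)\Big]+r(\theta),\qquad
\psi(\bar\theta,\zeta;z):=\ell(\theta;x+\zeta,y)+\gamma(\rho-\|\zeta\|^2),
$$

where $r$ is a convex regularizer. Training draws $M$ data, computes a perturbation for each, and sets

$$
\bar\theta^{t+1}=\operatorname{prox}_{\alpha r}\Big[\bar\theta^t-\frac{\alpha}{M}\sum_{i=1}^M\nabla_{\bar\theta}\psi(\bar\theta^t,\zeta_i;z_i)\Big].\tag{1}
$$

If $\|\nabla_x^2\ell\|\le L$ and $\gamma\in[\gamma_0,\gamma_1]$ with $2\gamma_0>L$, the inner problem has condition number at most $\kappa=(2\gamma_1+L)/(2\gamma_0-L)$. We rescale $\psi$ and $\zeta$ to the following normal form.

**Assumption 1.** Each inner objective $\psi=\psi(\bar\theta,\cdot\,;z)$ belongs to the class $\mathcal F$ of $C^2$ functions on $\mathbb R^d$ with an $H$-Lipschitz Hessian,
$$
I\preceq-\nabla^2\psi\preceq\kappa I,\qquad\text{and}\qquad \|\nabla\psi(0)\|\le1 .
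$$

**Definition 1.** An *attack* is a measurable randomized procedure that accesses $\psi\in\mathcal F$ only through adaptive calls $x\mapsto(\psi(x),\nabla\psi(x))$, and returns a point $\zeta$. Its *cost* is the supremum over $\mathcal F$ of the expected number of calls. It is *$\beta$-effective* if, whenever $\|\nabla\psi(0)\|=1$,
$$
\mathbb E\,\psi(\zeta)-\psi(0)\ge\beta\,[\max\psi-\psi(0)].
$$

The single step of SPGDA is $\zeta=\eta\nabla\psi(0)$, which is $(1/\kappa)$-effective for $\eta=1/\kappa$. After $k$ calls, Nesterov's accelerated method [16] reaches a point $x$ with

$$
\max\psi-\psi(x)\le2e^{-k/\sqrt\kappa}\,[\max\psi-\psi(0)].\tag{2}
$$

Thus any fixed $\beta<1$ costs $O(\sqrt\kappa)$ in every dimension.

Call $(\psi_t)_{t\in[0,1]}\subset\mathcal F$ a *path* if $\psi_t(x)$ is jointly $C^1$ and $|\partial_t\psi_t(x)|/(1+\|x\|^2)$ is bounded.

**Definition 2.** An attack is *conservative*, with objective $\Phi:\mathcal F\to\mathbb R$, if along every path
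$$
\Phi(\psi_1)-\Phi(\psi_0)=\int_0^1\mathbb E\big[(\partial_t\psi_t)(\zeta_t)\big]\,dt,
$$
where $\zeta_t$ is its output on $\psi_t$.

The integrand is the expected gradient used in (1). Exact maximization has the objective $\Phi(\psi)=\max\psi$, but Definition 2 permits any $\Phi$.

**Remark 1 (The single step).** Take one datum at the origin of the plane, and
$$
\ell(\theta;x)=w_1+w_1w_2,\qquad w=e^{\theta J}x,\qquad J(w_1,w_2):=(w_2,-w_1).
$$
The worst-case loss does not depend on $\theta$. Yet the single step lands at $w=(\eta,0)$ for every $\gamma$, and there $\partial_\theta\ell=-\eta^2$. A full turn of $\theta$ has a nonzero integral, so no objective exists.

Now let $r(\theta)=\eta^2\theta/2$ on $[0,1]$ and $+\infty$ elsewhere. SPGDA moves from the best point $\theta=0$ to the worst point $\theta=1$ and stays there, with $\operatorname{dist}(0,\partial F)\ge\eta^2/2$. Restricting $x$ to a disc and adding a constant to $\ell$ meets the assumptions of [1]. Hence the bound in [1, Thm. 2], which vanishes as the batch size and the horizon grow, needs an additional bias term.

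## III. Accelerated Ascent with Randomized Rounding

An attack can only approximate the maximizer, but it can draw an *exact* sample from a discrete law that depends continuously on the maximizer. We therefore maximize the expected value of a randomly rounded point, and refine the solution only when the random draw requires it. Both devices come from the convex rounding mechanisms of Dughmi, Roughgarden, and Yan [11].

To obtain a logarithmic cost, the rounded problem must be almost solved without ever being evaluated. We achieve this with a rounding that has polynomially many outcomes and *constant covariance*, so that it changes each quadratic only by a constant.

**Lemma 1.** *There is $A=O(d^8)$, with $A\ge d$, such that for every $\delta>0$ there are nodes $n_1,n_2,\ldots\in\mathbb R^d$ and a locally finite $C^2$ partition of unity $W_1,W_2,\ldots\ge0$ with the following properties at every $x$.*

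*(a) Fewer than $A$ weights are nonzero, their nodes lie within $3d\delta$ of $x$, and $\sum_a\|\nabla W_a(x)\|\le A/\delta$.*

*(b) For $\psi\in\mathcal F$, the function $S\psi(x):=\sum_aW_a(x)\psi(n_a)$ satisfies*
$$
\|\nabla^jS\psi(x)-\nabla^j\psi(x)\|\le AH\delta^{3-j},\qquad j=1,2 .
$$

Proof: See Appendix A.

The rounding varies on the scale $\delta$, but it displaces the maximizer only on the scale $\delta^2$. For $\epsilon\in(0,1]$, define
$$
\delta:=\frac{\epsilon}{40\kappa A^4(1+H)},\qquad \delta_0:=2A(1+H)\delta^2,\qquad C_a(x):=\sum_{a'\le a}W_{a'}(x),\qquad C_0:=0 .
$$

> **Algorithm 1: Accelerated ascent with randomized rounding**
>
> 1. Obtain $x^0$ by $\lceil\sqrt\kappa\ln(2/\delta^4)\rceil$ steps of accelerated ascent on $\psi$, starting at $0$.
> 2. Draw $\xi$ uniformly from $(0,1)$.
> 3. For $j=0,1,\ldots$:
>    - If $|\xi-C_a(x^j)|>2^{-j}A\delta_0/\delta$ for all $a\ge0$, return the node $n_a$ with $C_{a-1}(x^j)<\xi<C_a(x^j)$.
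>    - Otherwise, obtain $x^{j+1}$ from $x^j$ by $\lceil4\kappa\rceil$ gradient ascent steps on $S\psi$, with step size $1/(2\kappa)$.

### A. Objective and cost of the algorithm

The next theorem is proved in Appendix B.

**Theorem 1.** *Algorithm 1 is conservative, with objective $\Phi(\psi)=\max S\psi$, and has cost*
$$
O\Big(\sqrt\kappa\,\log\frac{2d\kappa(1+H)}{\epsilon}\Big).
$$
*Both $\Phi(\psi)$ and the value $\psi(\zeta)$ at any output lie in $[\max\psi-\epsilon,\max\psi]$. For every jointly $C^1$ family $\psi(\bar\theta,\cdot)\in\mathcal F$,*
$$
\mathbb E\,\nabla_{\bar\theta}\psi(\bar\theta,\zeta)=\nabla_{\bar\theta}\,\Phi\big(\psi(\bar\theta,\cdot)\big).\tag{3}
$$

Algorithm 1 is thus an $\epsilon$-accurate oracle whose errors are themselves a gradient. Identity (3) includes the update of the multiplier $\gamma$.

## IV. Attacks with Fewer Oracle Calls

Remark 1 suggests testing an attack by rotating the loss about the datum. For a deterministic attack that commutes with rotations, passing every such test requires $\zeta$ and $\nabla\psi(\zeta)$ to be parallel. A nonzero output must then be exactly stationary for some multiplier. A randomized attack has more freedom, since only the matrix $\mathbb E[\zeta\,\nabla\psi(\zeta)^\top]$ needs to be symmetric. The next result limits what this freedom can achieve.

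### A. Lower bound and divergence of training

**Theorem 2.** *For every $\beta\in(0,1)$ there are $c_\beta,d_\beta>0$ such that the following holds for all $\kappa\ge2$, $H\ge0$, and $d\ge\max\{d_\beta,\kappa^{100}\}$. Let a $\beta$-effective attack have cost at most $c_\beta\sqrt\kappa\ln d$. Then there are a quadratic $\psi_0\in\mathcal F$ and a generator $J$ of unit-speed rotations in one coordinate plane for which*
$$
\tau:=-\mathbb E\big\langle\nabla\psi_0(U\zeta),JU\zeta\big\rangle\ge d^{-1/2},\tag{4}
$$
*where $U$ is Haar and $\zeta$ is the output on $\psi_0(U\,\cdot)$. Consequently:*

*(i) The attack is not conservative.*

*(ii) Take data with Haar labels $U$, and the one-parameter model*
$$
\psi(\theta,\zeta;U)=\psi_0(e^{\theta J}U\zeta),\qquad r(\theta)=\tau|\theta|/2 .
$$
*Then $\theta^0=0$ minimizes $F$, but for all $\alpha>0$ and $M\ge1$ the iterates (1) satisfy, almost surely,*
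$$
\liminf_{t\to\infty}\frac{F(\theta^t)}{t}\ge\frac{\alpha}{4d}.
$$

The proof is in Appendix C. The model in (ii) has the form of Section II, with $L=(\kappa-1)/2$ and $\gamma$ held at $(\kappa+1)/4$. The constants and the exponent $100$ have not been optimized.

When $\|\nabla\psi(0)\|=1$, the optimal gain is at least $1/(2\kappa)$. Algorithm 1 is therefore $\beta$-effective for $\epsilon=(1-\beta)/(2\kappa)$, and the two theorems match.

**Corollary 1.** *Fix $\beta\in(0,1)$. For large $d$, $2\le\kappa\le d^{1/100}$, and $H\le d$, the least cost of a conservative $\beta$-effective attack is $\Theta(\sqrt\kappa\log d)$.*

**Remark 2 (Scope).** The bound concerns training on perturbed data as in (1). It covers convex combinations of several perturbations, which have the same expected update as a random choice among them. It does not cover differentiation through the attack, or *differences* of gradients at several perturbations. Multilevel estimators use such differences to reduce bias [18]. The proof needs positive weights, because it relies on a second-moment matrix being positive semidefinite.

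## V. Distributionally Robust Federated Learning

In DRFL, each of $K$ workers attacks a local minibatch, and the server applies (1) to the averaged gradients. If all workers sample the distribution in Theorem 2(ii), this is the centralized iteration with a larger batch. Adding workers therefore does not prevent divergence. Replacing the local attack restores an objective, and leaves the message sizes unchanged.

**Proposition 1.** *Let the workers hold finite datasets with empirical laws $\widehat P_k$, and let $F$ be the surrogate for their uniform mixture. Suppose that $\psi$ is jointly $C^1$, Assumption 1 holds, and every worker runs Algorithm 1. Then the aggregated gradient is unbiased for $\nabla\tilde f$, where*
$$
\tilde f(\bar\theta):=\frac1K\sum_{k=1}^K\mathbb E_{z\sim\widehat P_k}\Phi\big(\psi(\bar\theta,\cdot\,;z)\big),\qquad F-\epsilon\le\tilde f+r\le F .
$$
*If $r$ is differentiable, the mean dynamics $\dot{\bar\theta}=-\nabla(\tilde f+r)$ satisfy $F(\bar\theta(t'))\le F(\bar\theta(t))+\epsilon$ for all $t'\ge t$.*

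The first claim follows by averaging Theorem 1 over the data. The second holds because $\tilde f+r$ is nonincreasing along its own gradient flow.

## VI. Conclusions

For strongly concave inner problems, an effective attack costs $O(\sqrt\kappa)$ oracle calls, whereas an effective attack with an objective costs $\Theta(\sqrt\kappa\log d)$. The dimension enters even though the inner maximization has a dimension-free convergence rate. The lower bound is a worst-case asymptotic statement. The upper bound counts oracle calls in expectation, and assumes exact arithmetic and a Lipschitz Hessian. Whether the last assumption can be dropped remains open.

## VII. Appendix

### A. Proof of Lemma 1

We use the classical covering by $d+1$ shifted grids, with centers
$$
\mathcal C:=\bigcup_{j=0}^d\delta\Big(\mathbb Z^d+\frac{j}{d+1}\mathbf 1\Big).
$$
Choose a $C^2$ function $\phi:\mathbb R\to[0,1]$ that vanishes for $|t|\ge\frac12$, equals $1$ for $|t|\le\frac12-\frac1{2(d+1)}$, and has $|\phi'|=O(d)$ and $|\phi''|=O(d^2)$. For $c\in\mathcal C$, put $b_c(x):=\prod_i\phi((x_i-c_i)/\delta)$.

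Call $c$ *active* at $x$ if $\|x-c\|_\infty<\delta/2$. At most $d+1$ centers are active. For the others, $b_c$ and its first two derivatives vanish at $x$. Each coordinate of $x$ is at distance less than $\delta/(2(d+1))$ from the cell boundaries of at most one grid. As there are $d+1$ grids, some $b_c(x)$ equals $1$.

Hence $\chi_c:=b_c/\sum_{c'}b_{c'}$ is a partition of unity whose denominator is at least $1$. Since $\|\nabla b_c\|=O(d^{3/2}/\delta)$ and $\|\nabla^2b_c\|=O(d^3/\delta^2)$, the quotient rule gives
$$
\sum_c\|\nabla^j\chi_c(x)\|=O(d^5\delta^{-j}),\qquad j=1,2.\tag{5}
$$

Enumerate the tuples $a=(c,i,i',\sigma,\sigma')$, with $i,i'\in\{1,\ldots,d\}$ and $\sigma,\sigma'=\pm1$. With $v:=(x-c)/\delta$ and standard basis vectors $e_i$, set
$$
n_a:=c+d\delta(\sigma e_i+\sigma'e_{i'}),\qquad
W_a(x):=\chi_c(x)\,\frac{1+(1+\sigma v_i)(1+\sigma'v_{i'})}{8d^2}.
$$
At most $4d^2(d+1)$ tuples have an active center, and their nodes are within $3d\delta$ of $x$. By the product rule, (5) also holds with $W_a$ in place of $\chi_c$. This proves (a).

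For an active $c$, the fraction in $W_a$ is an equal mixture of two probability laws. Under each, $\sigma e_i$ and $\sigma'e_{i'}$ are independent with second moment $I/d$. Their common mean is $0$ under the first law and $v/d$ under the second. Thus $n_a-c$ has mean $\delta v$ and second moment $2d\delta^2I+\delta^2vv^\top$. The node has mean $x$ and covariance $2d\delta^2I$, whichever center is chosen. For every quadratic $h$, it follows that
$$
Sh=h+d\delta^2\operatorname{tr}\nabla^2h .
$$

Fix $x$, and let $h$ be the second-order Taylor polynomial of $\psi$ at $x$. For $j=1,2$,
$$
\nabla^jS\psi(x)-\nabla^j\psi(x)=\sum_a\nabla^jW_a(x)\,(\psi-h)(n_a).
$$
Every contributing node has $|(\psi-h)(n_a)|\le H(3d\delta)^3/6$. Together with the derivative bound on the weights, this proves (b). ∎

### B. Proof of Theorem 1

Since $AH\delta\le\frac12$, Lemma 1(b) gives $\frac12I\preceq-\nabla^2S\psi\preceq2\kappa I$. Let $x_*$ and $x_S$ be the unique maximizers of $\psi$ and $S\psi$. Strong concavity yields $\|x_*\|\le1$ and
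$$
\|x_S-x_*\|\le2\|\nabla S\psi(x_*)\|\le2AH\delta^2\le\delta .
$$
By (2) and $\max\psi-\psi(0)\le\frac12$, we have $\|x^0-x_*\|\le\delta^2$. Hence $\|x^0-x_S\|\le\delta_0$. Each ascent step on $S\psi$ contracts the distance to $x_S$ by $1-1/(4\kappa)$, so
$$
\|x^j-x_S\|\le2^{-j}\delta_0 .
$$
The sequence $(x^j)$ does not depend on $\xi$.

*Cost.* For each $j$, the numbers $C_a(x^j)$ take at most $A$ distinct values. Test $j$ thus fails with probability at most $2^{1-j}A^2\delta_0/\delta$, and the algorithm halts almost surely. One gradient of $S\psi$ needs at most $A$ values of $\psi$, so one refinement needs at most $5\kappa A$ calls. The expected number of calls after Step 1 is at most
$$
\sum_{j\ge0}5\kappa A\cdot2^{1-j}A^2\delta_0/\delta=40\kappa A^4(1+H)\delta=\epsilon\le1 .
$$
Step 1 gives the stated cost.

*Exactness.* Each $C_a$ is $(A/\delta)$-Lipschitz. When test $j$ succeeds, $\xi$ therefore lies on the same side of $C_a(x_S)$ as of $C_a(x^j)$, for every $a$. The output is consequently $n_a$ with probability exactly $W_a(x_S)$. In particular, $\mathbb E\psi(\zeta)=\Phi(\psi)$. Moreover $\|\zeta-x_*\|\le4d\delta$, which gives
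$$
\max\psi-\psi(\zeta)\le8\kappa d^2\delta^2\le\epsilon .
$$

*Objective.* For a jointly $C^1$ family, $S\psi(\bar\theta,x)$ is jointly $C^1$, and its unique maximizer lies in the ball of radius $2$. Danskin's theorem shows that its maximum is $C^1$, with gradient
$$
\sum_aW_a(x_S)\nabla_{\bar\theta}\psi(\bar\theta,n_a)=\mathbb E\,\nabla_{\bar\theta}\psi(\bar\theta,\zeta).
$$
This is (3). Integrating along a path shows that the attack is conservative. ∎

### C. Proof of Theorem 2

The hard function is a block version of Nesterov's chain [16], randomly rotated as is customary for randomized algorithms [17]. Put
$$
p:=\tfrac12\sqrt{\kappa-1}\ge\tfrac12,\qquad m:=\lfloor d^{1/4}\rfloor,\qquad b:=\lfloor d/m\rfloor .
$$
Split $w\in\mathbb R^d$ into blocks $w^1,\ldots,w^m\in\mathbb R^b$ and a remainder, and let $\bar e_i\in\mathbb R^d$ be the first basis vector of block $i$. With $w^{m+1}:=0$, define
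$$
\psi_0(w):=\langle\bar e_1,w\rangle-\frac{p^2}{2}\sum_{i=1}^m\|w^i-w^{i+1}\|^2-\frac12\|w\|^2 .
$$
Since $1+4p^2=\kappa$, we have $\psi_0\in\mathcal F$ and $\|\nabla\psi_0(0)\|=1$.

Two lemmas are needed. The first shows that a short run cannot reach far along the chain.

**Lemma 2.** *Let $b>2k$. Suppose a randomized procedure makes at most $k$ calls to $\psi_0(U\,\cdot)$, with $U$ Haar, and returns $v$ with $\|v\|\le1$. Then, for $k+2\le n\le m$,*
$$
\|\langle Uv,\bar e_n\rangle\|_{L^2}\le\frac{(2k+1)^{3/2}}{\sqrt{b-2k}} .
$$

*Proof.* Add dummy calls so that there are exactly $k$. Write $U=B^\top U'$, where $B=\operatorname{diag}(B_1,\ldots,B_m,I)$ and $U',B_1,\ldots,B_m$ are independent Haar matrices. Reveal $U'$ and $B_1$, and use the coordinates given by $U'$.

The matrices $O_i:=B_{i+1}B_i^\top$ are independent and Haar. The first columns $u_i$ of $B_i$ satisfy $u_{i+1}=O_iu_i$, and the quantity to bound is $\langle v^n,u_n\rangle$. The answer to a call at $x$ is determined by the vectors $O_ix^i$ and $O_i^\top x^{i+1}$ for $i<m$. Reveal these as well.

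Let $\mathcal G_j$ be the information after $j$ calls, including the random seed. Let $\mathcal D_i^j$ be the span of $x^i$ and $O_i^\top x^{i+1}$ over these calls; its dimension is at most $2j$. Given $\mathcal G_j$, the $O_i$ are independent. Each is known on $\mathcal D_i^j$, and is a uniform isometry from $(\mathcal D_i^j)^\perp$ onto $(O_i\mathcal D_i^j)^\perp$. This follows by induction from Haar invariance, because the next call is $\mathcal G_j$-measurable and observes each $O_i$ separately.

Set $g(n,j):=\|P_{\mathcal D_n^j}u_n\|_{L^2}$ and $\omega:=\sqrt{(2k+1)/(b-2k)}$. For $n\ge2$, $j\le k$, and any $\mathcal G_j$-measurable subspace $\mathcal V$ of dimension at most $2k+1$,
$$
\|P_{\mathcal V}u_n\|_{L^2}\le g(n-1,j)+\omega.\tag{6}
$$
To see this, split $u_{n-1}$ along $\mathcal D_{n-1}^j$ and its complement. Given $\mathcal G_j$ and $u_{n-1}$, the image of the second part under $O_{n-1}$ has a uniform direction in a space of dimension at least $b-2k$. Its projection on $\mathcal V$ has mean square at most $\omega^2$.

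Next let $x$ be the $j$th call, and $\mathcal V:=\mathcal D_n^{j-1}+\mathbb Rx^n$, which is $\mathcal G_{j-1}$-measurable. The space $\mathcal D_n^j$ adds to $\mathcal V$ the vector $P_{\mathcal V^\perp}O_n^\top x^{n+1}$. Given $\mathcal G_{j-1}$ and $u_n$, this vector, when nonzero, has a uniform direction in $\mathcal V^\perp$. Thus (6) gives
$$
g(n,j)\le g(n-1,j-1)+2\omega .
$$
Since $g(\cdot,0)=0$, we get $g(n-1,k)\le2k\omega$ for $n\ge k+2$. Apply (6) with $\mathcal V=\mathbb Rv^n$. ∎

The second lemma shows that, when second moments are nearly Hankel, late variables nearly determine the first one.

**Lemma 3.** *Let $\nu\in(0,\frac12]$, let $q\ge1$ be an integer, and set $N:=2\lceil16q/\nu^2\rceil+1$. There are reals $a_{q+1},\ldots,a_N$ with $\sum|a_n|\le3^{N+1}$ and the following property. If $Y_0=1,Y_1,\ldots,Y_N$ are square integrable, and $|\mathbb EY_iY_j-\mathbb EY_{i'}Y_{j'}|\le\Delta$ whenever $i+j=i'+j'$, then*
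$$
\mathbb E\Big(Y_1+\sum_{n>q}a_nY_n\Big)^2\le\nu^2\big(1+4^{-N}\mathbb EY_N^2\big)+3\cdot9^{N+1}\Delta .
$$

*Proof.* Let $l:=(N-1)/2$ and $u:=t^2/16$, and define
$$
\pi(u):=\sum_{j<q}\binom lj u^j(1-u)^{l-j},\qquad f_1(t):=t\,\pi(u)=t+\sum_{n>q}a_nt^n .
$$
For $u\in[0,1]$, we have $0\le\pi\le1$. The identity $\binom lj=\frac{j+1}{l+1}\binom{l+1}{j+1}$ gives $u\pi(u)\le q/(l+1)$. Hence $f_1^2\le16u\pi\le\nu^2$ on $[-4,4]$.

Chebyshev's extremal inequality now gives $|f_1(t)|\le\nu|T_N(t/4)|\le\nu(|t|/2)^N$ for $|t|\ge4$, where $T_N$ is the Chebyshev polynomial. A nonnegative real polynomial is a sum of two squares, so
$$
f_1^2+f_2^2+f_3^2=\nu^2\big(1+(t/2)^{2N}\big)\tag{7}
$$
for some real polynomials $f_2,f_3$ of degree at most $N$.

Each $f_i$ is bounded by $1$ on $[-1,1]$, so its Chebyshev coefficients have modulus at most $2$. The absolute coefficients of $T_n$ sum to at most $3^n$, so those of $f_i$ sum to at most $3^{N+1}$.

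Define a linear functional by $\Lambda(t^n):=\mathbb EY_{\lfloor n/2\rfloor}Y_{\lceil n/2\rceil}$ for $n\le2N$. Let $f_i[Y]$ be obtained from $f_i$ by replacing each $t^n$ with $Y_n$. Then $\mathbb Ef_i[Y]^2\le\Lambda(f_i^2)+9^{N+1}\Delta$. Sum over $i$, use (7), and discard the nonnegative terms $\mathbb Ef_2[Y]^2$ and $\mathbb Ef_3[Y]^2$. ∎

We now prove the theorem. Set
$$
\beta_0:=\beta/18,\qquad \nu:=\beta_0^3/32,\qquad c_\beta:=10^{-5}\beta_0\nu^4 .
$$
Implied constants depend only on $\beta$, and $d$ is large in terms of $\beta$. Note that $p\le d^{0.005}/2$. Define
$$
X:=p^2U\zeta,\qquad x_i:=\langle X,\bar e_i\rangle\ \ (1\le i\le m),\qquad x_0:=x_1+1,\qquad x_{m+1}:=0,
$$
and $y_i:=x_i-x_{i+1}$, so that $y_0=1$.

**Step 1: An effective attack acts at depth of order $p$.** Let $Q:=\sum_{i=1}^my_i^2+\|X\|^2/p^2$. Then $p^2\psi_0(U\zeta)\le x_1-Q/2$, with equality when $X$ lies in the span of the $\bar e_i$. The choice $x_i=\frac p3\big(1-\frac{i-1}{\lceil p\rceil}\big)_+$ has $Q\le p/3$, so $p^2\max\psi_0\ge p/6$. Effectiveness therefore gives
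$$
\mathbb E[x_1-Q/2]\ge3\beta_0p.\tag{8}
$$
By Cauchy–Schwarz, $x_1^2=\sum_{i=1}^my_i(x_i+x_{i+1})\le pQ$, and so $x_1\le p+Q/4$. With (8), this yields
$$
\mathbb EQ\le4p,\qquad\mathbb E\|X\|^2\le4p^3.\tag{9}
$$

By (9), some $j$ with $1\le j\le\lceil4p/\beta_0^2\rceil$ has $\mathbb Ex_j\le\beta_0p$. Also,
$$
x_1-Q/2\le x_j+\sum_{i=1}^{j-1}(y_i-y_i^2/2).
$$
The last sum thus has expectation at least $2\beta_0p$. Each term is at most $\frac12$, so the indices $i\le2\beta_0p$ contribute at most $\beta_0p$. Hence some $s\in(2\beta_0p,\,4p/\beta_0^2)$ satisfies $\mathbb E[y_s-y_s^2/2]\ge\beta_0^3/4$. In particular,
$$
\mathbb Ey_s\ge8\nu,\qquad\mathbb Ey_s^2\le4.\tag{10}
$$

Let $q:=\lfloor\nu^2\ln d/4000\rfloor$, take $N$ from Lemma 3, and put $Y_n:=y_{ns}$ for $0\le n\le N$. Since $\frac{\ln d}{250}\le N\le\frac{\ln d}{125}+3$,
$$
3^{N+1}=O(d^{0.01}),\qquad 4^N\ge4p\ge\mathbb EY_N^2,\qquad Ns=O(d^{0.01}).\tag{11}
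$$
In particular, $Ns+1\le m/2$.

**Step 2: If (4) fails, the moments are nearly Hankel.** For $1\le i\le m$,
$$
\langle\nabla\psi_0(U\zeta),\bar e_i\rangle=x_{i-1}+x_{i+1}-(2+p^{-2})x_i .
$$
For $J=\bar e_j\bar e_i^\top-\bar e_i\bar e_j^\top$, the expectation in (4) therefore equals $p^{-2}\Gamma_{ij}$, where
$$
\Gamma_{ij}:=\mathbb E\big[x_i(x_{j-1}+x_{j+1})-x_j(x_{i-1}+x_{i+1})\big].
$$
The matrix $\Gamma$ is antisymmetric. If (4) fails for all these $J$, then $|\Gamma_{ij}|<p^2d^{-1/2}$ for all $i,j$. Assume this.

Put $D_{ij}:=\mathbb E[x_{i+1}x_j-x_ix_{j+1}]$ for $0\le i,j\le m$. Then
$$
\Gamma_{ij}=D_{i-1,j-1}-D_{ij}.
$$
Fix $i,j\le m/2$. Cauchy–Schwarz and (9) give $\sum_{0\le t\le m/2}|D_{i+t,j+t}|=O(p^3)$, so one of these terms is $O(p^3/m)$. Moving from that term along the diagonal gives
$$
|D_{ij}|\le mp^2d^{-1/2}+O(p^3/m)=O(p^3d^{-1/4}).
$$
Furthermore,
$$
\mathbb E[y_{i+1}y_j-y_iy_{j+1}]=D_{ij}-D_{i+1,j}-D_{i,j+1}+D_{i+1,j+1}.
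$$
Summing at most $Ns$ such differences shows that $(Y_n)$ meets the hypothesis of Lemma 3 with $\Delta=O(Ns\,p^3d^{-1/4})=O(d^{-0.2})$. By (11),
$$
\Big\|Y_1+\sum_{n>q}a_nY_n\Big\|_{L^2}\le2\nu.\tag{12}
$$

**Step 3: The late variables are too small.** Let
$$
k:=\lceil2\nu^{-2}c_\beta\sqrt\kappa\ln d\rceil,\qquad R:=\sqrt{8p^3}/\nu .
$$
Let $\mathcal E$ be the event that the attack halts within $k$ calls and $\|X\|\le R$. Markov's inequality gives $\Pr(\mathcal E^c)\le\nu^2$. By (10) and Cauchy–Schwarz,
$$
\mathbb E[Y_1\mathbf 1_{\mathcal E}]\ge8\nu-2\nu=6\nu .
$$

Since $s>\beta_0\sqrt{\kappa/2}$ and $q\ge\nu^2\ln d/8000$, the choice of $c_\beta$ ensures $qs\ge k+2$. The vector $p^2\zeta\mathbf 1_{\mathcal E}/R$ has norm at most $1$, and can be computed with $k$ calls. For $q<n\le N$, Lemma 2 thus gives
$$
\|Y_n\mathbf 1_{\mathcal E}\|_{L^2}\le\frac{2R(2k+1)^{3/2}}{\sqrt{b-2k}}=O(d^{-0.3}).
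$$
Combining this with (11) and (12),
$$
6\nu\le\|Y_1\mathbf 1_{\mathcal E}\|_{L^2}\le2\nu+3^{N+1}O(d^{-0.3})=2\nu+O(d^{-0.29}).
$$
This is impossible for large $d$, which proves (4).

**Step 4: Consequences.** For every fixed $\theta$, the matrix $e^{\theta J}U$ is Haar. The sample gradient
$$
\big\langle\nabla\psi_0(e^{\theta J}U\zeta),\,Je^{\theta J}U\zeta\big\rangle,
$$
where $\zeta$ is now the output on $\psi_0(e^{\theta J}U\,\cdot)$, thus has a law that does not depend on $\theta$. It is integrable by (9), and its mean is $-\tau$.

For each $U$, the path $\psi_0(e^{\theta J}U\,\cdot)$ with $0\le\theta\le2\pi$ is closed. A conservative attack would have zero integral along it. By Fubini's theorem, the average of these integrals is $-2\pi\tau\ne0$. This proves (i).

For (ii), we have $F(\theta)=\max\psi_0+\tau|\theta|/2$. The batch gradients $g^t$ are independent and identically distributed with mean $-\tau$, because their conditional law given the past is fixed. Soft thresholding gives
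$$
\theta^{t+1}\ge\theta^t-\alpha g^t-\alpha\tau/2 .
$$
The strong law of large numbers yields $\liminf\theta^t/t\ge\alpha\tau/2$ almost surely. Hence $\liminf F(\theta^t)/t\ge\alpha\tau^2/4\ge\alpha/(4d)$. ∎
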